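# Multi-Cloud Data Placement Under Reactive Workloads: A Priced-Window Combinatorial Bandit Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-cloud store serves each request from at most $n$ of $N$ nodes and pays the latency of the slowest one plus a known cost. Li et al. modelled this as a piecewise-stationary combinatorial bandit. They bounded the regret over $T$ slots by $O(n\sqrt{\gamma T\ln T})$ for a known number $\gamma$ of detectable changes. The constant in that bound grows as the inverse square of the smallest utility gap, which a varying workload can make arbitrarily small. We remove the gap and detectability conditions, and we let feasible placements, costs and change times react to earlier decisions. We assume that latencies are bounded and independent across nodes and that a bound $\gamma$ on the number of changes is known. Our deterministic policy calls an exact offline solver $O(\ln T)$ times per slot and has expected regret $O(\sqrt{N(\gamma+1)T\ln(N\ln T)}\,\ln T)$ for every $n$. A lower bound matches this rate, logarithms included, when $n\le N/2$, $\gamma\ge2$, $N\ge(\ln T)^{40}$ and $N\gamma\le T^{1-\alpha}$ for a fixed $\alpha>0$. In that range the minimax regret under reactive workloads is $\Theta(\sqrt{N\gamma T\ln N}\,\ln T)$. We also prove that, under such workloads, the square-root rate cannot be attained without knowledge of $\gamma$.**

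***Index Terms*—Adaptive action sets, combinatorial multi-armed bandit, data placement, minimax regret, non-stationary.**

## I. Introduction

### A. Motivation and Challenges

An erasure-coded store spreads the chunks of each object over several cloud providers. A request finishes when its slowest chunk has been transferred, so the choice of nodes determines both latency and monetary cost. Latency distributions are unknown and change from time to time, and they can be observed only at the nodes in use.

Li et al. [1] formulated this task as a non-stationary combinatorial multi-armed bandit (CMAB). Their main result [1, Theorem 2] bounds the regret of their policy AW-CUCB-DP by

$$O\big(n\sqrt{\gamma T\ln T}\big).\tag{1}$$

It assumes that $\gamma$ is known and that each change moves a mean by at least a known amount. By [1, Theorem 1], the constant in (1) contains $\Delta^{-2}$, where $\Delta$ is the smallest utility gap over all slots.

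Time-varying workloads make this dependence a serious restriction. Object sizes and access counts alter the costs in every slot, and a single request with two nearly tied placements makes $\Delta$ tiny. Workloads are also *reactive*. A read can use only the nodes chosen by an earlier write, and a provider may throttle a client that has just used it. The best placement can therefore differ in every slot, in a way that depends on the policy, even while the network stays the same. The usual non-stationary analyses compare with one fixed action per stationary period, and they do not cover this situation.

### B. Our Contributions

We propose priced-window CUCB (PW-CUCB). It keeps windows of geometrically increasing lengths and computes an optimistic placement for each. It then charges a price $\lambda/w$ for relying on a window of scale $w$ and follows the cheapest proposal. It needs no change detector.

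All results assume bounded latencies that are independent across nodes. The policy uses an exact offline solver.

- **Gap-free regret.** Given a bound $\gamma$ on the number of changes, PW-CUCB has expected regret $O(\sqrt{N(\gamma+1)T\ln(N\ln T)}\,\ln T)$ under reactive workloads and reactive change times. The bound does not depend on $n$, on gaps, or on the size or spacing of changes (Theorem 2).
- **A better bound in the regime of [1].** For fixed $N$ and $\Delta$, and $1\le\gamma=O(T^\nu)$ with $\nu<1$, the same policy has regret $O(\sqrt{\gamma T\ln\ln T})$. Its leading term depends on the gap through $\ln(2n/\Delta)$ in place of $\Delta^{-2}$ (Theorem 2).
- **The minimax rate.** Let $n\le N/2$, $\gamma\ge2$, $N\ge(\ln T)^{40}$ and $N\gamma\le T^{1-\alpha}$. Then the gap-free bound is optimal under reactive workloads, up to a factor that depends only on $\alpha$ (Theorem 3 and Corollary 1).
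- **The need to know $\gamma$.** Under reactive workloads, a policy with stationary regret at most $B$, where $N-n\le B\le T/32$, has regret $\Omega(\min\{T,\gamma(N-n)T/B\})$ in some environment with at most $\gamma\ge2$ changes. For $n\le N/2$ and $B\ge\sqrt{NT}$, PW-CUCB attains this trade-off up to logarithms (Theorem 4).

Section II reviews earlier work and Section III defines the model. Section IV presents the policy and its guarantees, Section V gives the lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Data Placement in Cloud Storage

Triones [2] and Wiera [3] optimize placements from supplied or measured network parameters. Li et al. [1] instead learn latencies from the requests themselves, by combining the sliding windows of Garivier and Moulines [4] with a Page–Hinkley detector. We keep their utility, their feedback and their slot-by-slot benchmark.

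### B. Combinatorial and Non-Stationary MABs

*Fixed action sets.* For ordinary bandits, EXP3.S [5] has regret $O(\sqrt{N\gamma T\ln(NT)})$. AdSwitch [6] attains a comparable rate without knowing $\gamma$ when the changes are fixed in advance. For semi-bandits, Chen et al. [7] prove a gap-dependent bound for nonlinear rewards and a parameter-free square-root bound for linear rewards. The detection-based methods of [8], [9] require detectable and well-separated changes. These works and the reduction of [10] do not treat reactive action sets.

*Varying action sets.* Cheung et al. [11] study drifting linear semi-bandits, and Hu et al. [12] study drifting linear bandits with reactive action sets. Applied to $\gamma$ abrupt changes, both give bounds that scale as $\gamma^{1/3}T^{2/3}$. For $n=1$ one could also run SquareCB [13] with a tracking regression oracle. The standard bound is then $\tilde O(N\sqrt{\gamma T})$, because the oracle may have to relearn $N$ means after each change. Here $\tilde O$ hides logarithmic factors.

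*Nonlinear objectives.* Optimistic distribution functions were used for such objectives by Chen et al. [14]. Merlis and Mannor [15] obtained bounds that are free of polynomial dependence on $n$. Hu and Ghuge [16], building on Guo et al. [17], use Hellinger distance to obtain $O(\sqrt{NT}\ln^{3/2}(NT))$ regret for stationary, strongly monotone problems. Our Lemma 2 is a threshold-by-threshold form of that idea.

*Lower bounds.* Marinov and Zimmert [18] show that adapting to an unknown number of switches is impossible against an adaptive adversary. Zhang [19] shows that it is possible against an oblivious one. Theorem 4 follows the idea of [18], but its latency distributions are fixed in advance and only the workload reacts. In stationary linear bandits, varying action sets can force extra logarithms [20], and reactive ones can force extra powers of the dimension [21].

TABLE I
COMPARISON OF REGRET GUARANTEES ($\gamma\ge1$ EXCEPT FOR [16])

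| Work | Objective | Feasible sets | Regret |
|---|---|---|---|
| [1] | Slowest node plus cost | Reads and writes | (1), with a factor $\Delta^{-2}$ |
| [7] | Nonlinear in the means | Fixed | $\tilde O(N\sqrt{\gamma T}/\Delta)$ |
| [7], $\gamma$ unknown | Linear | Fixed | $\tilde O(n\sqrt{N\gamma T})$ |
| [12] | Linear | Reactive | $\tilde O(\mathrm{poly}(N)\,\gamma^{1/3}T^{2/3})$ |
| [16], no changes | Strongly monotone | Fixed | $O(\sqrt{NT}\ln^{3/2}(NT))$ |
| This paper | Slowest node plus cost | Reactive | $O(\sqrt{N\gamma T\ln(N\ln T)}\,\ln T)$ |

We borrow several further tools. Taking the tightest bound over recent samples comes from RAW-UCB [22], and geometric families of intervals are standard in adaptive online learning [23]. The proofs use the Hardy–Littlewood covering argument, a classical martingale for empirical processes [24], and sparse mixtures as in detection theory [25]. To our knowledge, the window price with its analysis and the multi-scale construction behind Theorem 3 are new.

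## III. System Modelling and Problem Formulation

### A. Data Placement Modelling

There are $N$ nodes and $T$ slots, where $1\le n\le N$, $2\le N\le T$ and $T\ge3$. Slot $t$ has three steps.

1. The environment chooses hidden distribution functions $F_t=(F_{1,t},\dots,F_{N,t})$ on $[0,1]$. It also reveals a *request*, which consists of a nonempty family $\mathcal A_t$ of nonempty sets of at most $n$ nodes and a cost function $c_t:\mathcal A_t\to\mathbb R$. These choices may depend on all earlier slots and on private randomness.
2. The policy selects $S_t\in\mathcal A_t$.
3. The policy observes latencies $l_i(t)\sim F_{i,t}$ for $i\in S_t$. They are independent given everything chosen so far.

For distribution functions $G=(G_i)$ on $[0,1]$, define

$$u_t(S;G)=\int_0^1\Big(1-\prod_{i\in S}G_i(x)\Big)dx+c_t(S).\tag{2}$$

The integral is the expected largest latency in $S$. As in [1], the utility $u_t(S)=u_t(S;F_t)$ is to be minimized.

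To recover the problem of [1] with independent latencies, scale the weighted latency to $[0,1]$ and let $c_t$ be the weighted storage cost. Let $\mathcal A_t$ contain the write or read sets that meet the reliability constraints. Separate read and write latencies are handled by using two copies of each node.

### B. Problem Formulation

Let $S_t^*$ minimize $u_t$ over $\mathcal A_t$. The regret and the number of changes are

$$R(T)=\sum_{t=1}^T r_t,\qquad r_t=u_t(S_t)-u_t(S_t^*),\qquad \gamma_T=\sum_{t=2}^T\mathbb 1\{F_t\ne F_{t-1}\}.$$

A change may affect all nodes at once. The benchmark is evaluated on the requests that actually occur.

An environment *has gap $\Delta$* if $u_t(S)-u_t(S_t^*)$ is always either zero or at least $\Delta$ for $S\in\mathcal A_t$. We write $R^*(N,n,\gamma,T)$ for the infimum, over randomized policies, of the supremum of $\mathbb E R(T)$ over environments with $\gamma_T\le\gamma$.

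## IV. Placement Strategy Under Reactive Workloads

### A. Optimistic Latency Distributions

Set

$$h=\lceil\log_2T\rceil+1,\qquad \beta=40\ln(24Nh^3),\qquad \beta'=40\ln(4NhT^3),$$

and let $\phi(p)=\arcsin\sqrt p$. For a list $Y$ of $m\ge1$ observations with empirical distribution function $\hat F_Y$, define

$$\mathrm{Band}_b(Y)(x)=\sin^2\min\Big\{\frac\pi2,\ \phi(\hat F_Y(x))+\sqrt{b/m}\Big\},\qquad x\in[0,1].$$

This is a distribution function that shifts mass toward smaller latencies.

A *scale* is a number $w\in\{1,2,4,\dots\}$ with $w\le T$. There are at most $h$ scales. For $w\le t$, the window of scale $w$ consists of the slots from

$$\sigma_w(t)=w\lfloor t/w\rfloor-w+1$$

to $t-1$. Its start moves once every $w$ slots, and

$$w\le t-\sigma_w(t)+1\le 2w-1.\tag{3}$$

Let $Y_1,\dots,Y_m$ be the observations of node $i$ in this window, in time order. If $m=0$, put $G_{i,t,w}\equiv1$ on $[0,1]$. Otherwise let $m^\circ$ be the largest power of two not exceeding $m$, and put

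$$G_{i,t,w}=\min\Big\{\mathrm{Band}_\beta(Y_1,\dots,Y_{m^\circ}),\ \min_{1\le k\le m}\mathrm{Band}_{\beta'}(Y_k,\dots,Y_m)\Big\}.\tag{4}$$

We call the first term the *prefix band* and the others *suffix bands*. The prefix band is narrow, which keeps exploration cheap. The suffix bands stop a long window from favouring a node that has become slow.

### B. Online Data Placement

**Algorithm 1: PW-CUCB.**

**Input:** Horizon $T$ and price parameter $\lambda>0$. For $t=1,\dots,T$:

1. Receive $(\mathcal A_t,c_t)$.
2. For every scale $w\le t$, compute (4) and let $\underline u_{t,w}(S)=u_t(S;G_{\cdot,t,w})$.
3. Choose $(S_t,w_t)$ to minimize $\underline u_{t,w}(S)+\lambda/w$ over $S\in\mathcal A_t$ and scales $w\le t$. Break ties by a fixed rule.
4. Serve the request from $S_t$ and record the latencies.

*Remark 1:* Step 3 solves the placement problem with known distributions at most $h$ times. Enumerating $\mathcal A_t$ takes polynomial time for a fixed code length $n$. We make no efficiency claim for growing $n$.

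*Remark 2:* After $a$ slots without a change, some window contains only current data and has price at most $4\lambda/a$. The price is paid once for the whole placement, however many nodes changed. This is why the regret grows as $\sqrt N$ and not as $N$.

### C. Regret Analysis

The first theorem bounds the regret from slots in which the loss is at least a given threshold. The threshold is not an input of the policy.

***Theorem 1:*** Let $\lambda>0$, $\Delta\in(0,1]$ and $\Lambda=1+\ln(4n/\Delta)$. In every environment of Section III with $\mathbb E\gamma_T\le\gamma$, PW-CUCB satisfies

$$\mathbb E\sum_{t=1}^T r_t\mathbb 1\{r_t\ge\Delta\}\le\Lambda\Big[16\lambda(\gamma+1)+\frac{12\beta NT}{\lambda}+\frac{256\beta'N(\gamma+1)}{\Delta}\Big]+2.\tag{5}$$

The first term pays for delayed reactions to changes and the second for continued exploration. Balancing them gives the main upper bound.

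***Theorem 2:*** There is an absolute constant $C$ such that, in the setting of Theorem 1 and for every $\lambda>0$,

$$\mathbb ER(T)\le C\big[\lambda(\gamma+1)+\beta NT/\lambda\big]\ln T.\tag{6}$$

If $\gamma$ is known and $\lambda=\sqrt{\beta NT/(\gamma+1)}$, then

$$\mathbb ER(T)\le C\sqrt{N(\gamma+1)T\ln(N\ln T)}\ \ln T.\tag{7}$$

With the same $\lambda$, in an environment with gap $\Delta\in(0,1]$,

$$\mathbb ER(T)\le C\ln\frac{2n}{\Delta}\,\Big[\sqrt{N(\gamma+1)T\ln(N\ln T)}+\frac{N(\gamma+1)\ln T}{\Delta}\Big].\tag{8}$$

*Remark 3:* Bound (1) displays no dependence on $N$, although Theorem 4 shows that some dependence is unavoidable in our model. We therefore compare the two results at fixed $N$. For fixed $\Delta$ and $1\le\gamma=O(T^\nu)$ with $\nu<1$, the last term of (8) is of lower order. Then (8) replaces the factor $\sqrt{\ln T}$ in (1) by $\sqrt{\ln\ln T}$. As $\Delta\to0$, bound (1) becomes vacuous while (7) is unchanged.

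## V. Performance Limits

Throughout this section, $K=N-n$. In the hard environments the sequence $F_1,\dots,F_T$ is fixed in advance, and only the requests react. These requests use the generality of Section III, so the lower bounds are not claims about fixed workloads.

### A. Necessity of the Logarithmic Factors

***Theorem 3:*** There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$, and let $\gamma\ge2$ and $J\ge1$ be integers with

$$J\le K^{1/40},\qquad 16^JK\gamma\ln K\le T.$$

For every policy there is an environment with $\gamma_T\le\gamma$ and gap $4^{-J-1}$ in which

$$\mathbb ER(T)\ge cJ\sqrt{K\gamma T\ln K}.$$

***Corollary 1:*** Fix $\alpha\in(0,1)$. Suppose that $n\le N/2$, $\gamma\ge2$, $N\ge(\ln T)^{40}$ and $N\gamma\le T^{1-\alpha}$. For all sufficiently large $T$,

$$R^*(N,n,\gamma,T)=\Theta\big(\sqrt{N\gamma T\ln N}\,\ln T\big).$$

The constants and the threshold on $T$ depend only on $\alpha$.

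*Remark 4:* In the construction, one change improves a few nodes by each of $J$ different amounts. The workload withdraws a node as soon as it looks improved, so the change is never revealed. The policy must then search at all $J$ magnitudes. This also shows that the factor $\ln(1/\Delta)$ in (8) cannot be removed. For $n=1$, the rate in Corollary 1 exceeds the fixed-action bound of [5] by a factor of order $\sqrt{\ln N\ln T}$.

### B. Necessity of Knowing the Number of Changes

***Theorem 4:*** Let $1\le K\le B\le T/32$, and let $\gamma\ge2$ be an integer. Suppose that a policy has $\mathbb ER(T)\le B$ in every environment with $\gamma_T=0$. Then, in some environment with $\gamma_T\le\gamma$ and gap $1/4$,

$$\mathbb ER(T)\ge\frac1{1728}\min\Big\{T,\frac{\gamma KT}{B}\Big\}.$$

*Remark 5:* For $B\ge\sqrt{NT}$, taking $\lambda=NT/B$ in (6) gives regret $\tilde O(B+\gamma NT/B)$ for all $\gamma$ at once. Thus the trade-off is tight up to logarithms when $n\le N/2$. Taking $B=\sqrt{K\gamma T}$ in Theorem 4 also gives $R^*=\Omega(\sqrt{K\gamma T})$ whenever $K\ge1$, $\gamma\ge2$ and $K\gamma\le T/1024$.

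## VI. Conclusion

For bounded, independent latencies and a known bound on the number of changes, pricing the windows gives gap-free square-root regret under reactive workloads. The rate is minimax optimal up to constants in the range of Corollary 1, and the bound on the number of changes cannot be dispensed with.

For very small $N$, our gap-free upper and lower bounds still differ by logarithmic factors. We have not optimized constants or evaluated the policy on traces. Correlated latencies and migration costs are also left open.

## Appendix A: Auxiliary Lemmas

For numbers $U_1,\dots,U_m\in[0,1]$ with empirical distribution function $\hat G$, define the *discrepancy*

$$D=m\sup_{p\in[0,1]}\big(\phi(\hat G(p))-\phi(p)\big)^2.$$

***Lemma 1:*** If $U_1,\dots,U_m$ are independent and uniform, $m\le T$ and $y\ge1$, then $\Pr(D>40y)\le4he^{-y}$.

*Proof:* Put $\eta=y/m$. For each $k$, the process $\mathbb 1\{U_k>p\}/(1-p)$ is a martingale in $p\in[0,1)$. Hence so is $M(p)=(\hat G(p)-p)/(1-p)$.

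For $q\le1/2$, $M(q)$ is an average of independent centred variables with absolute value at most 1 and variance at most $2q$. Doob's inequality for exponentials of $M$, with Bernstein's moment bound, shows that

$$\sup_{p\le q}|\hat G(p)-p|\le\sup_{p\le q}|M(p)|\le\sqrt{4q\eta}+\eta$$

with probability at least $1-2e^{-y}$.

Apply this to $q=2^{-1},\dots,2^{-h}$. Every $p\le1/2$ has such a $q$ with $p\le q\le2p+1/m\le2p+\eta$. Treat $p\ge1/2$ in the same way, using $1-U_k$ and left limits. With probability at least $1-4he^{-y}$, we obtain for all $p$

$$|\hat G(p)-p|\le\sqrt{8\eta\min\{p,1-p\}}+3\eta.\tag{9}$$

Let $x=|\sqrt{\hat G(p)}-\sqrt p|$. The left side of (9) is at least $x\max\{x,\sqrt p\}$. If $x>4\sqrt\eta$, the right side is at most $(\sqrt8/4+3/16)\,x\max\{x,\sqrt p\}$, a contradiction. So $x\le4\sqrt\eta$, and the same argument gives $|\sqrt{1-\hat G(p)}-\sqrt{1-p}|\le4\sqrt\eta$.

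The unit vectors at angles $\phi(\hat G(p))$ and $\phi(p)$ are therefore at squared distance at most $32\eta$. An angle in $[0,\pi/2]$ is at most $\pi/\sqrt8$ times its chord. Thus $D\le4\pi^2m\eta\le40y$. ∎

***Lemma 2:*** Let $F_i,G_i$ be distribution functions on $[0,1]$ with $\phi(G_i(x))\le\phi(F_i(x))+d_i$ for all $x$ and all $i\in S$, where $d_i\ge0$. Then

$$u_t(S;F)-u_t(S;G)\le\Big(\sum_{i\in S}\min\{1,d_i^2\}\Big)^{1/2}.$$

*Proof:* Replacing $G_i$ by $\max\{G_i,F_i\}$ preserves the hypothesis and can only increase the left side. Fix $x$, and put $\delta_i=\phi(G_i(x))-\phi(F_i(x))\in[0,d_i]$.

The product Bernoulli laws with parameters $(F_i(x))_{i\in S}$ and $(G_i(x))_{i\in S}$ have Hellinger affinity $\rho=\prod_i\cos\delta_i$. By Cauchy–Schwarz, their total variation distance is at most $\sqrt{1-\rho^2}\le(\sum_i\sin^2\delta_i)^{1/2}$. This bounds $\prod_iG_i(x)-\prod_iF_i(x)$. Now integrate over $x$. ∎

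***Lemma 3:*** Suppose that finitely many numbers $z_k\in[0,M]$ satisfy $\#\{k:z_k\ge\varepsilon\}\le A/\varepsilon$ for all $\varepsilon>0$. Then, for $0<\eta\le M$,

$$\sum_kz_k\mathbb 1\{z_k\ge\eta\}\le A\big(1+\ln(M/\eta)\big).$$

*Proof:* The sum equals $\eta\,\#\{k:z_k\ge\eta\}+\int_\eta^M\#\{k:z_k\ge\varepsilon\}\,d\varepsilon$. ∎

## Appendix B: Proofs of Theorems 1 and 2

### A. Coupling

Give node $i$ an infinite stack $U_{i,1},U_{i,2},\dots$ of independent uniform variables. If its $k$th selection occurs in slot $t$, let its latency be the quantile $F_{i,t}^{-1}(U_{i,k})$. This reproduces the law of the interaction.

Let $\mathcal F_t$ be generated by the environment's randomness and the entries used before slot $t$. It determines $F_t$, the request and $S_t$. Given $\mathcal F_t$, the unused entries are independent and uniform.

Suppose that a list $Y$ of $m$ observations was drawn under a single distribution $F$, from entries with discrepancy $D$. Then $\hat F_Y=\hat G\circ F$, and so

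$$\mathrm{Band}_b(Y)\ge F\quad\text{if }D\le b,\tag{10}$$

$$\phi(\mathrm{Band}_b(Y))\le\phi(F)+(\sqrt b+\sqrt D)/\sqrt m.\tag{11}$$

Let $\mathcal E$ be the event that every run of consecutive entries among the first $T$ entries of every stack has discrepancy at most $\beta'$. By Lemma 1,

$$\Pr(\mathcal E^c)\le NT^2\cdot4he^{-\beta'/40}=1/T.$$

For a slot $\sigma$ and a scale $m$, consider the first $m$ entries of stack $i$ that are unused when slot $\sigma$ begins. Let $\xi_{i,\sigma}$ be the largest discrepancy of these lists over all scales $m$. By Lemma 1, for $y\ge0$,

$$\Pr(\xi_{i,\sigma}>\beta+40y\mid\mathcal F_\sigma)\le\frac{e^{-y}}{6Nh},\qquad\text{hence}\qquad\mathbb E(\xi_{i,\sigma}-\beta)_+\le\frac7{Nh}.\tag{12}$$

### B. Phases

For the analysis only, we divide time into phases. The first phase starts at slot 1.

Suppose that a phase starts at $\tau$. For $t\ge\tau$, let $a_t=t-\tau+1$, and let $w_t^*$ be the largest scale with $2w_t^*-1\le a_t$. Then $a_t/4<w_t^*\le t$, and (3) gives $\sigma_{w_t^*}(t)\ge\tau$.

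Say that a *failure* occurs at $t$ if, for some node, the entries used by the prefix band of window $w_t^*$ have discrepancy greater than $\beta$. The next phase starts at the first $t>\tau$ at which $F_t\ne F_{t-1}$ or a failure occurs. At that slot, $a_t$ and $w_t^*$ are redefined from the new start.

Phase starts are stopping times. Within a phase the distributions are constant. No slot of a phase has a failure relative to that phase, since the window at $t=\tau$ is empty.

A scale $w$ equals $w_t^*$ for at most $2w$ consecutive slots, during which $\sigma_w(t)$ takes at most three values. A failure thus requires $\xi_{i,\sigma}>\beta$ for some node $i$ and one of at most $3h$ slots $\sigma\ge\tau$ that are determined by $\tau$. By (12), its probability given $\mathcal F_\tau$ is at most $1/2$. The number $\Gamma\le T$ of phases therefore satisfies $\mathbb E\Gamma\le1+\gamma+\frac12\mathbb E\Gamma$, that is,

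$$\mathbb E\Gamma\le2(\gamma+1).\tag{13}$$

### C. Proof of Theorem 1

The set $S_t$ minimizes $\underline u_{t,w_t}$, and $|u_t-\underline u_{t,w_t}|\le1$. Hence $r_t\le2$ always, and $\mathcal E^c$ contributes at most 2 to (5). From now on we work on $\mathcal E$.

By (10), $G_{i,t,w_t^*}\ge F_{i,t}$ for every $i$, so $\underline u_{t,w_t^*}(S_t^*)\le u_t(S_t^*)$. Put $e_t=u_t(S_t)-\underline u_{t,w_t}(S_t)$. Comparing $(S_t,w_t)$ with $(S_t^*,w_t^*)$ in Step 3 gives

$$r_t\le\frac{4\lambda}{a_t}+e_t-\frac\lambda{w_t}.\tag{14}$$

Write $\sigma_t=\sigma_{w_t}(t)$. We split the slots with $r_t\ge\Delta$ into three classes.

*Class 1: $r_t\le8\lambda/a_t$.* Each phase has at most $8\lambda/\varepsilon$ such slots with $r_t\ge\varepsilon$. By Lemma 3, the class contributes at most

$$8\lambda\Gamma\Lambda.\tag{15}$$

For every remaining slot, (14) implies

$$r_t\le2(e_t-\lambda/w_t).\tag{16}$$

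*Class 2: remaining slots for which $\sigma_t$ precedes the current phase.* For $i\in S_t$, let $k_{i,t}$ count the selections of $i$ in this phase up to and including slot $t$. The $k_{i,t}-1$ earlier observations form a suffix of the window.

If $k_{i,t}\ge2$, then (11) allows $d_i^2=4\beta'/(k_{i,t}-1)\le8\beta'/k_{i,t}$ in Lemma 2. If $k_{i,t}=1$, use $d_i=\pi/2$. With (16), we get

$$r_t^2\le4\sum_{i\in S_t}y_{i,t},\qquad y_{i,t}=\min\{1,8\beta'/k_{i,t}\}.$$

Terms with $y_{i,t}<\Delta^2/(8n)$ contribute at most $r_t^2/2$ to the right side. We may discard them if we replace the factor 4 by 8.

At most $8\beta'N\Gamma/\varepsilon$ pairs $(i,t)$ have $y_{i,t}\ge\varepsilon$. By Lemma 3, the sum of $r_t^2$ over the class is at most $64\beta'N\Gamma(1+\ln(8n/\Delta^2))$. Since $r_t\le r_t^2/\Delta$, the class contributes at most

$$128\beta'N\Gamma\Lambda/\Delta.\tag{17}$$

*Class 3: remaining slots for which $\sigma_t$ lies in the current phase.* Now let $k_{i,t}$ count the selections of $i$ in $I_t=[\sigma_t,t]$. If $k_{i,t}\ge2$, the prefix band uses at least $k_{i,t}/2$ observations. By (11) and Lemma 2,

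$$e_t\le\sqrt{X_t},\qquad X_t=\sum_{i\in S_t}\frac{4(\beta+\xi_{i,\sigma_t})}{k_{i,t}}.$$

Nodes with $k_{i,t}=1$ are covered because $4\beta\ge1$. Using (16), the inequality $\sqrt X-\lambda/w\le wX/(4\lambda)$ and $r_t\le2$, we obtain

$$r_t\le\sum_{i\in S_t}z_{i,t},\qquad z_{i,t}=\min\Big\{2,\frac{2(\beta+\xi_{i,\sigma_t})w_t}{\lambda k_{i,t}}\Big\}.$$

Terms below $\Delta/(2n)$ sum to at most $r_t/2$. We may discard them at the cost of a factor 2.

Fix $i$ and $\varepsilon>0$. Mark the slots of this class with $i\in S_t$ and $z_{i,t}\ge\varepsilon$. Pick the latest marked slot $t$, remove all marks in $I_t$, and repeat. The chosen intervals are disjoint and cover the marked slots. Each contains at most

$$k_{i,t}\le\frac{2(\beta+\xi_{i,\sigma_t})w_t}{\lambda\varepsilon}$$

marks. By (3), their scales sum to at most $T$, and their starts are distinct. So there are at most $2W_i/(\lambda\varepsilon)$ marks, where

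$$W_i=2\beta T+\sum_{\text{scales }w}\ \sum_{k=0}^{\lfloor T/w\rfloor-1}w\,(\xi_{i,kw+1}-\beta)_+.$$

The variable $W_i$ does not depend on $\varepsilon$, and (12) gives $\mathbb EW_i\le3\beta T$. By Lemma 3 with $M=2$ and $\eta=\Delta/(2n)$, the class contributes at most

$$\frac{4\Lambda}\lambda\sum_{i=1}^NW_i.\tag{18}$$

Add (15), (17) and (18), take expectations, and apply (13). This proves (5). ∎

### D. Proof of Theorem 2

We have $\beta=O(\ln(N\ln T))$ and $\beta'=O(\ln T)$. In an environment with gap $\Delta$, the left side of (5) equals $\mathbb ER(T)$. Substituting the stated $\lambda$ gives (8).

In a general environment, put $\Delta=\sqrt{N(\gamma+1)/T}\,\ln T$. If $\Delta>1$, then $R(T)\le2T\le2\Delta T$. Otherwise apply (5), where now $\Lambda=O(\ln T)$. The slots omitted from (5) contribute at most $\Delta T$, and the term containing $\beta'$ is $O(\Delta T)$. In both cases (6) follows from

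$$\Delta T=\sqrt{N(\gamma+1)T}\,\ln T\le\big[\lambda(\gamma+1)+NT/\lambda\big]\ln T.$$

Substituting the stated $\lambda$ in (6) gives (7). ∎

## Appendix C: Proofs of the Lower Bounds

Both constructions use $n-1$ nodes with latency zero, one *safe* node with constant latency $1/2$, and $K$ *risky* nodes. Each feasible set consists of the zero-latency nodes and one other node, so we speak of selecting that node. We call the cost of the set the node's *price*. The safe node is always feasible at price zero. A risky node is *fair* if its latency is Bernoulli$(1/2)$. In slots left over by rounding, only the safe node is feasible.

### A. Proof of Theorem 3

Below, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in all other parameters and in the policy. We take $K_0$ large enough for each such estimate.

*Step 1: Parameters.* Use $\gamma'=\lfloor\gamma/2\rfloor$ epochs of length $H=\lfloor T/\gamma'\rfloor$. Then $H\ge T/(2\gamma')\ge16^JK\ln K$. Set

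$$L=\tfrac1{20}\ln K,\quad\kappa=e^{2L}=K^{1/10},\quad p=K^{-2/3},\quad M=48J,\quad b=\lfloor K/M\rfloor.$$

Let $\tau_0$ be the largest multiple of $M$ not exceeding $\sqrt{KLH}/6$. For $1\le j\le J$, put $\theta_j=4^{-j}$ and $\tau_j=4^j\tau_0$. For large $K$,

$$bM\ge K/2,\qquad\tau_0\ge\sqrt{KLH}/12,\qquad2\tau_J\le H.\tag{19}$$

We describe one epoch and number its slots $0,\dots,H-1$.

*Step 2: A hidden start time.* Let $g=\lfloor H/\tau_J\rfloor-1$. By (19), $g\ge1$ and $g\tau_J\ge H/3$. For each $j\in[J]$, cut $[0,g\tau_J)$ into consecutive *level-$j$ cells* of length $\tau_j$. A cell of level $j\ge2$ has four children. Write $\mathrm{end}(C)$ for the first slot after cell $C$.

Each cell $C$ has an *anchor* $\sigma(C)$. At level 1, the anchor is the first slot of the cell. Each higher cell independently chooses one of its children uniformly and inherits that child's anchor. Finally, choose a level-$J$ cell independently and uniformly, and let $s$ be its anchor. Let $\omega$ denote all these choices.

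A cell $C$ of level $j<J$ with parent $C'$ makes its anchor *live* during $[\sigma(C),\mathrm{end}(C')+\tau_j)$. A cell of level $J$ makes its anchor live during $[\sigma(C),\sigma(C)+\tau_J)$. At any slot, each level below $J$ contributes the children of at most two parents, and level $J$ contributes at most two cells. So at most $8J$ anchors are live. The anchor $s$ is live throughout $[s,s+\tau_J)$.

*Step 3: The workload.* Form $M$ disjoint batches of $b$ risky nodes, numbered $0,\dots,M-1$. In slot $t$, level $j$ *offers* batch $\lfloor Mt/\tau_j\rfloor\bmod M$ at price $\theta_j/4$. A batch offered by several levels has the lowest of their prices.

For $\sigma\le t$, define

$$V_{i,j,\sigma}(t)=\prod_{\substack{\sigma\le v<t\\ i\text{ selected in slot }v}}\big(1+\theta_j(1-2l_i(v))\big).$$

This is the likelihood ratio of Bernoulli$((1-\theta_j)/2)$ to the fair law. Node $i$ is *barred* in slot $t$ if $V_{i,j,\sigma}(t)\ge\kappa$ for some $j\in[J]$ and some live anchor $\sigma$. A risky node is feasible exactly when it is offered and not barred.

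One observation multiplies a ratio by less than 2, and barred nodes are not observed. Hence

$$V_{i,j,s}(t)\le2\kappa\qquad\text{for }s\le t<s+\tau_J.\tag{20}$$

*Step 4: Two laws.* Under $Q$, all risky nodes are always fair. Under $P$, each risky node independently receives type $j$ with probability $p$ for each $j\in[J]$, and type 0 otherwise. During $[s,s+\tau_J)$, a node of type $j\ge1$ has latency Bernoulli$((1-\theta_j)/2)$. In all other cases it is fair. Both laws use the same distribution of $\omega$ and the same workload rule.

There are at most two changes per epoch. All utilities are multiples of $4^{-J-1}$, which gives the stated gap. Let $R_P$ and $R_Q$ be the expected regrets of an arbitrary policy in the epoch. We shall prove that

$$R_P+R_Q\ge J\tau_0/16.\tag{21}$$

*Step 5: Regret in one slot.* Condition on $\omega$ throughout Steps 5 and 6. Fix $j$ and $t\in[s,s+\tau_j)$. Let $\mathcal B$ be the batch that level $j$ offers in slot $t$. Let $n_{\mathcal B}$ count the selections of its nodes during $[s,s+\tau_j)$. We claim that

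$$\mathbb E_P\,r_t\ge\frac{\theta_j}4\Big(\frac23-\frac{2\theta_j^2}{bL}\,\mathbb E_Q\,n_{\mathcal B}\Big).\tag{22}$$

Consider the history before slot $t$, including the policy's random seed. The workload is the same function of this history under both laws. So the density of the history under $P$ with respect to $Q$ is $\prod_iZ_i$, where

$$Z_i=1+p\sum_{k=1}^J\big(V_{i,k,s}(t)-1\big).$$

Each ratio is a $Q$-martingale, so $\mathbb E_QZ_i=1$. By (20), $|Z_i-1|\le2Jp\kappa=o(1)$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\mathrm{KL}(Q\|P)=-\sum_i\mathbb E_Q\ln Z_i\le K(2Jp\kappa)^2\le4K^{-1/12}.$$

By Pinsker's inequality, the two laws of the history are within total variation distance $o(1)$. By Bayes' rule, the types are independent under $P$ given the history. Node $i$ then has type $k\ge1$ with probability $pV_{i,k,s}(t)/Z_i$.

Call $i\in\mathcal B$ *open* if it is not barred and $V_{i,j,s}(t)\ge1/\kappa$. A node that is not open falls into one of three cases, whose $Q$-probabilities we bound in turn.

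- The node is barred. By Markov's inequality and a union bound, this has probability at most $8J^2/\kappa=o(1)$.
- Its number $n_i$ of selections during $[s,t)$ exceeds $L/\theta_j^2$. This has probability at most $\theta_j^2\,\mathbb E_Qn_i/L$.
- We have $n_i\le L/\theta_j^2$ and $\ln V_{i,j,s}(t)<-2L$. By $\ln(1+y)\ge y-y^2$, the sum of its fair signs $1-2l_i(v)$ must then fall below $-L/\theta_j$ within $L/\theta_j^2$ steps. By Kolmogorov's maximal inequality, this has probability at most $1/L=o(1)$.

Apply Markov's inequality to the number of nodes that are not open, and then pass from $Q$ to $P$. The $P$-probability that at least $b/2$ nodes are open is at least

$$1-o(1)-\frac{2\theta_j^2}{bL}\,\mathbb E_Qn_{\mathcal B}.$$

Given such a history, each open node independently has type $j$ with probability at least $p/(2\kappa)$. The probability that none has type $j$ is at most $\exp(-bp/(4\kappa))=o(1)$, because $b\ge K^{39/40}/96$. Given any history, the probability that the selected node has a nonzero type is at most $4Jp\kappa=o(1)$.

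Outside these exceptions, some feasible node has utility at most $1/2-\theta_j/4$, while the selected node has utility at least $1/2$. Since $r_t\ge0$ always, (22) follows.

*Step 6: Regret at one level.* Call a batch *clean* if no level $k>j$ offers it during $[s,s+\tau_j)$. Level $k$ offers at most $M\tau_j/\tau_k+2$ batches in that interval. Hence at most $M/3+2J=3M/8$ batches are not clean.

Level $j$ offers each batch in exactly $\tau_j/M$ slots of $[s,s+\tau_j)$. It therefore offers a clean batch in at least $3\tau_j/4-3\tau_j/8=3\tau_j/8$ slots of $[s+\tau_{j-1},s+\tau_j)$.

Let $\nu_j(\sigma)$ count the selections at price at least $\theta_j/4$ during $[\sigma,\sigma+\tau_j)$. The sum of $n_{\mathcal B}$ over clean batches is at most $\nu_j(s)$. Sum (22) over the slots just identified, using $\theta_j\tau_j=\tau_0$ and $bM\ge K/2$. The expected $P$-regret in $[s+\tau_{j-1},s+\tau_j)$ is at least

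$$\frac{\tau_0}{16}-\frac{\tau_0\theta_j^2}{KL}\,\mathbb E_Q\nu_j(s).$$

These intervals are disjoint for different $j$. Summing over $j$ and averaging over $\omega$ gives

$$R_P\ge\frac{J\tau_0}{16}-\frac{\tau_0}{KL}\sum_{j=1}^J\theta_j^2\,\mathbb E_Q\nu_j(s).\tag{23}$$

*Step 7: The policy cannot concentrate its search near $s$.* Fix a level-$j$ cell $C$. We show that, under $Q$, the count $\nu_j(\sigma(C))$ is independent of the event $\{s\in C\}$.

Take any strict ancestor of $C$, and follow its chosen children downward until the first cell $\tilde C$ that is not a strict ancestor of $C$. This cell has the same anchor as the ancestor. Its level is at least $j$, and its parent contains $C$. So $\tilde C$ already makes that anchor live at every slot from the anchor until $\mathrm{end}(C)+\tau_j$.

Before that time, the strict ancestors of $C$ can therefore be ignored when determining the live anchors. The anchors of all other cells do not depend on the choices made at those ancestors. Under $Q$, the latencies do not depend on $\omega$. Hence $\nu_j(\sigma(C))$ is independent of the choices at the strict ancestors and of the final choice of a level-$J$ cell. These choices determine $\{s\in C\}$, which proves the independence.

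If $s\in C$, then $s=\sigma(C)$. Moreover, $Q(s\in C)=\tau_j/(g\tau_J)\le3\tau_j/H$. Each slot lies in $[\sigma(C),\sigma(C)+\tau_j)$ for at most two level-$j$ cells. Let $\bar\nu_j$ count all selections in the epoch at price at least $\theta_j/4$. Then

$$\mathbb E_Q\nu_j(s)=\sum_CQ(s\in C)\,\mathbb E_Q\nu_j(\sigma(C))\le\frac{6\tau_j}H\,\mathbb E_Q\bar\nu_j.$$

Under $Q$, a selection at price $\theta_k/4$ has regret $\theta_k/4$. It contributes $\sum_{j\ge k}\theta_j\le4\theta_k/3$ to $\sum_j\theta_j\bar\nu_j$. Thus $\sum_j\theta_j\mathbb E_Q\bar\nu_j\le16R_Q/3$, and (23) becomes

$$R_P\ge\frac{J\tau_0}{16}-\frac{32\tau_0^2}{KLH}\,R_Q.$$

Since $\tau_0^2\le KLH/36$, this proves (21).

*Step 8: All epochs.* In each epoch, independently use $P$ or $Q$ with equal probability, with fresh $\omega$ and fresh types. Earlier epochs serve only as a random seed for the policy, so (21) applies to every epoch. The total expected regret is at least

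$$\frac{\gamma'J\tau_0}{32}\ge\frac{J}{384}\,\gamma'\sqrt{KLH}\ge\frac J{384}\sqrt{\frac{KL\gamma T}6}.$$

Some realization of the environment's random choices attains at least this average. Fixing it gives a deterministic sequence $F_1,\dots,F_T$ with at most $2\gamma'\le\gamma$ changes. ∎

### B. Proof of Corollary 1

The upper bound is (7), since $\ln(N\ln T)\le2\ln N$. For the lower bound, note that $K\ge N/2$ and take $J=\lfloor\alpha\ln T/6\rfloor$. For large $T$ we have $K\ge K_0$, $1\le J\le K^{1/40}$ and

$$16^JK\gamma\ln K\le T^{1-\alpha/2}\ln T\le T.$$

Theorem 3 now applies. ∎

### C. Proof of Theorem 4

Use $W=\lceil8B/K\rceil\le9B/K$ periods of length $H=\lfloor T/W\rfloor$. Then $H\ge2K$ and $H\ge T/(2W)$. Each risky node has price $1/4$ and a quota: once selected, it is infeasible for the rest of the period.

First let all risky nodes be fair, so that $\gamma_T=0$. Let $q_v$ be the probability that all $K$ risky nodes are selected in period $v$. Each such selection has regret $1/4$, so $\sum_vq_v\le4B/K\le W/2$. Choose the $m=\min\{W,\lfloor\gamma/2\rfloor\}$ periods with the smallest $q_v$. Their average $q_v$ is at most $1/2$.

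Now modify these periods. In each, give every risky node a constant latency equal to an independent fair bit drawn in advance. This creates at most $2m\le\gamma$ changes, and all utilities are multiples of $1/4$. Each bit is observed at most once, so the observed history has exactly the same law as before.

In a modified period $v$, some risky node remains unselected with probability $1-q_v$. Given the history, the first such node has latency zero with probability $1/2$. In that case it is feasible with utility $1/4$ throughout the period. Meanwhile the policy selects the safe node in at least $H-K\ge H/2$ slots. The expected regret in the period is therefore at least $(1-q_v)H/16$.

The total expected regret is at least

$$\frac{mH}{32}\ge\frac T{64}\min\Big\{1,\frac\gamma{3W}\Big\}\ge\frac1{1728}\min\Big\{T,\frac{\gamma KT}B\Big\}.$$

Some realization of the bits attains at least this average. ∎

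## References

[1] L. Li, J. Shen, B. Wu, Y. Zhou, X. Wang, and K. Li, "Adaptive data placement in multi-cloud storage: A non-stationary combinatorial bandit approach," *IEEE Trans. Parallel Distrib. Syst.*, 2023, doi: 10.1109/TPDS.2023.3306150.

[2] M. Su, L. Zhang, Y. Wu, K. Chen, and K. Li, "Systematic data placement optimization in multi-cloud storage for complex requirements," *IEEE Trans. Comput.*, vol. 65, no. 6, 2016.

[3] K. Oh, N. Qin, A. Chandra, and J. Weissman, "Wiera: Policy-driven multi-tiered geo-distributed cloud storage system," *IEEE Trans. Parallel Distrib. Syst.*, vol. 31, no. 2, 2020.

[4] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *Proc. ALT*, 2011.

[5] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[6] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *Proc. COLT*, 2019.

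[7] W. Chen, L. Wang, H. Zhao, and K. Zheng, "Combinatorial semi-bandit in the non-stationary environment," in *Proc. UAI*, 2021.

[8] H. Zhou, L. Wang, L. R. Varshney, and E.-P. Lim, "A near-optimal change-detection based algorithm for piecewise-stationary combinatorial semi-bandits," in *Proc. AAAI*, 2020.

[9] A. Gerogiannis, Y.-H. Huang, S. Bose, and V. V. Veeravalli, "Detection augmented learning in non-stationary bandit environments," 2026, arXiv:2610.25782.

[10] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *Proc. COLT*, 2021.

[11] W. C. Cheung, D. Simchi-Levi, and R. Zhu, "Hedging the drift: Learning to optimize under nonstationarity," *Manage. Sci.*, vol. 68, no. 3, 2022.

[12] Z. Hu, Y. Yao, J. Zhang, and Z. Zhou, "Dynamic regret for non-stationary linear bandits via misspecification reductions," 2026, arXiv:2607.02891.

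[13] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *Proc. ICML*, 2020.

[14] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proc. NeurIPS*, 2016.

[15] N. Merlis and S. Mannor, "Batch-size independent regret bounds for the combinatorial multi-armed bandit problem," in *Proc. COLT*, 2019.

[16] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," 2026, arXiv:2610.17320.

[17] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang, "Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem," in *Proc. COLT*, 2021.

[18] T. V. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," in *Proc. NeurIPS*, 2021.

[19] M. Zhang, "Toward optimal switching regret for multi-armed bandits with oblivious adversary," 2026, arXiv:2609.13547.

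[20] Y. Li, Y. Wang, and Y. Zhou, "Nearly minimax-optimal regret for linearly parameterized bandits," in *Proc. COLT*, 2019.

[21] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," 2026, arXiv:2609.15170.

[22] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," in *Proc. AISTATS*, 2020.

[23] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," in *Proc. ICML*, 2015.

[24] G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics*. Wiley, 1986.

[25] Y. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, 1997.
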